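\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{cite}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{Remark}{Remark}
\newcommand{\F}{\mathbb{F}_q}

\begin{document}

\title{Generalized Lagrange Coded Computing from Random Interpolants: A Short Proof of the Computation-Communication Tradeoff}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the task of evaluating a multivariate polynomial on a batch of inputs with the help of workers who may straggle, lie, or collude. Zhu, Tang, Li, and Chang showed that their Generalized Lagrange Coded Computing (GLCC) codes achieve a two-parameter tradeoff for this task. We give a short proof of their theorem, with the same recovery threshold, costs, and field size. Each group of inputs is encoded by a uniformly random polynomial passing through it, as in packed secret sharing. Privacy and error correction then follow from the same fact: any $k$ values at $k$ distinct points belong to exactly one polynomial of degree less than $k$. The proof needs no auxiliary interpolation points, Lagrange basis, Cauchy matrix, or entropy calculation. The only results quoted are textbook running times for polynomial arithmetic, and they serve only to count operations.
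\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{master} that hands a computation to many workers takes three risks. Some workers answer late, some answer wrongly, and some pool what they have received in order to learn the data. Coded computing meets all three by giving the workers redundant, randomized encodings of the inputs.

A basic instance is the evaluation of one polynomial $\phi$ on $M$ inputs, for which Yu \emph{et al.} \cite{LCC} designed Lagrange Coded Computing (LCC). Zhu, Tang, Li, and Chang \cite{GLCC} extended it to Generalized LCC (GLCC), in which the inputs form $G$ groups and every worker serves $L$ evaluation points. Their main theorem \cite[Theorem~1]{GLCC} quantifies how raising $G$ or $L$ lets the master wait for fewer workers, and at what price.

The contribution of this paper is a simpler proof of that theorem. The proof in \cite{GLCC} attaches noise variables to auxiliary points and expands the encoder in a Lagrange basis. It must then show that the matrix carrying the noise to each coalition is invertible, and convert this into a statement about mutual information. We describe the encoder by its distribution instead: it is a uniformly random interpolant of the data. The values seen by any coalition are coordinates on the set of interpolants, so they are uniform, and there is no matrix to analyze. The same observation gives the encoding algorithm. The field-size condition says only that there is room for $M$ data points and $L$ points per worker.

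\noindent\textbf{Related Work:}
The closest work is \cite{GLCC}. The code analyzed here is theirs, as are the response polynomial \eqref{eq:h} and its two properties \eqref{eq:value} and \eqref{eq:degree}. Before that, Jia and Jafar \cite{CSA} split the inputs into sub-batches and had each worker return a weighted sum, obtaining the same threshold for $L=1$ without collusion or adversaries. Their Appendix~A extends their codes to secure data and Byzantine workers. Their analysis decomposes $\phi$ into multilinear maps and inverts a Cauchy--Vandermonde matrix. Grouped Lagrange encoding was used for matrix products in \cite{ZhuTang}. In \cite{LCC,RavivKarpuk}, the privacy of Lagrange encoding is deduced from invertible submatrices of the encoding matrix. For private information retrieval, Makkonen, Karpuk, and Hollanti \cite{MKH} point out that constructions become cleaner when one works with functions rather than with their vectors of values.

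The tools we substitute are classical, and we claim none of them. Sharing by a random interpolant and the counting proof of its privacy are due to Shamir \cite{Shamir} for one secret and to Franklin and Yung \cite{FY} for several. Computing on such shares goes back to \cite{BGW}. The decoding argument is that of Welch and Berlekamp \cite{WB}, in the form given in \cite{GS}; see \cite{Gao} for decoding by the fast Euclidean algorithm.

Section~\ref{sec:problem} recalls the model. Section~\ref{sec:main} states the theorem and compares the proofs. Section~\ref{sec:proof} contains the complete proof, and Section~\ref{sec:conclusion} concludes.

\subsubsection*{Notation}
We write $[n]=\{1,\ldots,n\}$ and $\mu(n)=n(\log n)^2\log\log n$, with every logarithm taken to be at least $1$. Polynomials in $x$ may have vector coefficients, in which case they are handled one coordinate at a time.

\section{Problem Formulation}\label{sec:problem}
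We use the model of \cite{GLCC}. A master holds $X=(X_1,\ldots,X_M)$ with $X_m\in\F^U$. It wants $\phi(X_1),\ldots,\phi(X_M)$, where $\phi:\F^U\to\F^V$ is a public polynomial of total degree at most $D$. A protocol with $N$ workers has three phases.
\begin{itemize}
\item \textbf{Sharing:} Worker $n$ receives a message $\widetilde X_n$, computed from $X$ and the master's private randomness.
\item \textbf{Computation:} An honest worker $n$ returns a function $\widetilde Y_n$ of $\widetilde X_n$.
\item \textbf{Reconstruction:} The master decodes from the first $K$ responses.
\end{itemize}
Two conditions must hold.
\begin{itemize}
\item \textbf{Privacy Constraint:} $I(X;(\widetilde X_n)_{n\in\mathcal T})=0$ for every set $\mathcal T$ of $T$ workers.
\item \textbf{Correctness Constraint:} Any $K$ responses yield all the $\phi(X_m)$, even if up to $A$ of them are arbitrary.
\end{itemize}
Performance is recorded by three kinds of quantities.
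\begin{enumerate}
\item The \emph{recovery threshold} is $K$.
\item The \emph{upload cost} $P_u$ is the number of field symbols sent to the workers, divided by $U$. The \emph{download cost} $P_d$ is the number received from $K$ workers, divided by $V$. (In \cite{GLCC} these costs are defined by $q$-ary entropies and evaluated by the same symbol counts, which bound the entropies from above.)
\item The \emph{complexities} $C_e$, $C_w$, and $C_d$ count the field operations of the encoder, of one worker, and of the decoder. They are divided by $U$, by the cost of one evaluation of $\phi$, and by $V$, respectively.
\end{enumerate}
As in \cite{GLCC}, constants that depend only on the code are precomputed. As is implicit there, an evaluation of $\phi$ is charged at least $V$ operations, one per output symbol.

\section{Main Results and Discussions}\label{sec:main}
The result to be proved is the following.

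\begin{Theorem}[{\cite[Theorem 1]{GLCC}}]\label{thm:main}
Let $G,L$ be positive integers with $G\mid M$, and put
\begin{equation}\label{eq:K}
K=\left\lceil D\Big(\frac{M-G}{GL}+T\Big)+\frac{(G-1)M+G}{GL}+2A\right\rceil .
\end{equation}
If $N\geq K$ and $q\geq M+LN$, then for every $\phi$ of total degree at most $D$ there is a protocol that meets both constraints with recovery threshold $K$ and achieves
\begin{align*}
&\text{Upload Cost:} & P_u&=GLN,\\
&\text{Download Cost:} & P_d&=KL,\\
&\text{Encoding Complexity:} & C_e&=\mathcal O(G\mu(NL)),\\
&\text{Worker Complexity:} & C_w&=\mathcal O(GL),\\
&\text{Decoding Complexity:} & C_d&=\mathcal O(\mu(NL)).
\end{align*}
\end{Theorem}

The proof is given in Section~\ref{sec:proof}. It rests on the basic fact of polynomial interpolation.
\begin{itemize}
\item[$(\ast)$] \emph{Every function on a set $S\subseteq\F$, with scalar or vector values, is the restriction of exactly one polynomial of degree less than $|S|$.}
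\end{itemize}
Applied to the points of the honest responders, $(\ast)$ gives correctness. Applied to the points of one group together with those of one coalition, it gives privacy.

\begin{Remark}
The proof in \cite[Section IV]{GLCC} introduces $LT$ auxiliary points per group and places four conditions on the points. For privacy, it expands the encoder, factors the noise coefficients, quotes the invertibility of generalized Cauchy matrices, and evaluates a chain of entropies. None of these steps occurs below. That proof also quotes a theorem on decoding Reed--Solomon codes, whereas our decoder is verified directly from $(\ast)$. In contrast to \cite{CSA}, we never expand $\phi$ or separate desired terms from interference.
\end{Remark}

\begin{Remark}
Removing the auxiliary points also removes a case distinction. To reach $q=M+LN$, reference \cite{GLCC} places them among the workers' points. Its Cauchy lemma \cite[Lemma~1]{GLCC} assumes that the two families of points are disjoint, so a coalition that owns an auxiliary point needs an additional step. The conclusion remains true, and the argument below treats all coalitions alike.
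\end{Remark}

\section{GLCC Codes from Random Interpolants}\label{sec:proof}
This section proves Theorem~\ref{thm:main}. We begin with a small case, on which the general argument does not depend.

\subsection{Illustrative Example}
Take $\phi(z)=z^2$ over $\mathbb F_{11}$, with $M=G=L=2$, $T=1$, $A=0$, and $N=4$, so that $K=3$. The master draws $f_1,f_2$ of degree at most $2$, uniformly and independently subject to $f_1(0)=X_1$ and $f_2(1)=X_2$. Worker $n$ receives their values at $2n$ and $2n+1$. By $(\ast)$, the $121$ candidates for $f_1$ produce each of the $121$ possible pairs of values exactly once, whatever $X_1$ is. The same holds for $f_2$, so the worker learns nothing.

Each worker returns the values at its two points of
\[
h=(x-1)f_1^2+xf_2^2 .
\]
Since $\deg h\leq5$, three workers determine $h$. The master reads off $X_1^2=-h(0)$ and $X_2^2=h(1)$.

\subsection{General Description of the Codes}
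If $D=0$, then $\phi$ is constant and nothing needs to be sent, so assume $D\geq1$. Put $R=M/G$. Multiplying \eqref{eq:K} by $L$ gives
\begin{equation}\label{eq:budget}
(K-2A)L\geq D(R+LT-1)+M-R+1 .
\end{equation}

Since $q\geq M+LN$, the field contains pairwise disjoint sets $B_1,\ldots,B_G,E_1,\ldots,E_N$ with $|B_g|=R$ and $|E_n|=L$. Let $B=B_1\cup\cdots\cup B_G$, and relabel the $M$ inputs as $(X_b)_{b\in B}$.

\subsubsection*{Sharing}
Independently for each $g\in[G]$, the master draws $f_g$ uniformly from
\[
\mathcal F_g=\big\{f:\ \deg f<R+LT,\ \ f(b)=X_b\ \ \forall\, b\in B_g\big\},
\]
where the coefficients lie in $\F^U$. Worker $n$ receives the values of $f_1,\ldots,f_G$ on $E_n$.

\subsubsection*{Computation}
From these, worker $n$ computes and returns the values on $E_n$ of
\begin{equation}\label{eq:h}
h=\sum_{g=1}^{G}w_g\,\phi(f_g),\quad\text{where}\quad w_g=\prod_{b\in B\setminus B_g}(x-b).
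\end{equation}

\subsubsection*{Reconstruction}
On $B_g$, the weight $w_g$ is nonzero and all other weights vanish. Hence
\begin{equation}\label{eq:value}
\phi(X_b)=h(b)/w_g(b),\qquad b\in B_g ,
\end{equation}
and it suffices to find $h$. By \eqref{eq:h} and \eqref{eq:budget},
\begin{equation}\label{eq:degree}
\deg h\leq M-R+D(R+LT-1)<(K-2A)L .
\end{equation}

Treat each of the $V$ coordinates separately. Let $S$ consist of the $KL$ points of the responding workers, and let $y(a)$ be the value reported at $a\in S$. The master finds polynomials $r,s$, not both zero, with $\deg r<(K-A)L$, $\deg s\leq AL$, and
\begin{equation}\label{eq:key}
r(a)=s(a)\,y(a),\qquad a\in S .
\end{equation}
They exist, since these are $KL$ homogeneous linear equations in $KL+1$ unknowns. By \eqref{eq:degree}, the polynomial $r-sh$ has degree less than $(K-A)L$. It vanishes at the points of the honest responders, of which there are at least $(K-A)L$. So $r=sh$ by $(\ast)$. Thus $s\neq0$ and $h=r/s$, which proves the correctness constraint.

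\subsection{Privacy, Communication and Computation Overheads}
It remains to prove privacy and to count symbols and operations. The following textbook running times are used for the operation counts only.

\begin{Lemma}[{Fast Arithmetic \cite[Sec.~5.7 and Chs.~8--11]{MCA}}]\label{lem:fast}
Over any field, each of the following takes $\mathcal O(\mu(n))$ operations:
\begin{enumerate}
\item[(a)] expanding a product of at most $n$ linear factors, or dividing polynomials of degree at most $n$;
\item[(b)] passing, in either direction, between the coefficients of a polynomial of degree less than $n$ and its values at $n$ distinct points;
\item[(c)] given $p,u$ with $\deg u<\deg p=n$ and given $k\in[n]$, finding $r$ and $s\neq0$ such that $r\equiv su\pmod p$, $\deg r<k$, and $\deg s\leq n-k$ (one row of the extended Euclidean algorithm).
\end{enumerate}
\end{Lemma}

\subsubsection*{Privacy}
Fix $X$, and let $E$ consist of the $LT$ points of any $T$ workers. Since $|B_g\cup E|=R+LT$, fact $(\ast)$ says that every function $E\to\F^U$ is the restriction of exactly one member of $\mathcal F_g$. So the restrictions of $f_1,\ldots,f_G$ to $E$, which are all that these workers receive, are independent and uniform. Their joint distribution is the same for every $X$, which proves the privacy constraint.

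\subsubsection*{Communication Cost}
A worker receives $GL$ vectors of $\F^U$ and returns $L$ vectors of $\F^V$. Hence $P_u=GLN$ and $P_d=KL$.

\subsubsection*{Computation Complexity}
Since $D\geq1$, inequality \eqref{eq:budget} gives $M+LT\leq KL\leq NL$.

By the bijection in the privacy proof, the master can sample $f_g$ by drawing uniform values on $E_1\cup\cdots\cup E_T$ and interpolating them together with the data on $B_g$. It then evaluates $f_g$ at the $NL$ worker points. Applying Lemma~\ref{lem:fast}(b) to each group and coordinate gives $C_e=\mathcal O(G\mu(NL))$. The values of the weights $w_g$ at the data and worker points are constants of the code. By Lemma~\ref{lem:fast}(a) and (b), they can all be tabulated within this same bound.

A worker evaluates $\phi$ at $GL$ inputs and spends at most $2GLV$ further operations on the sums in \eqref{eq:h}. Hence $C_w\leq3GL$.

For each coordinate, the decoder forms $p=\prod_{a\in S}(x-a)$ and the interpolant $u$ of $y$ on $S$. Condition \eqref{eq:key} says that $r\equiv su\pmod p$, so Lemma~\ref{lem:fast}(c) solves it with $n=KL$ and $k=(K-A)L$. One polynomial division gives $h$. One evaluation on $B$ and $M$ scalar divisions then give \eqref{eq:value}. Hence $C_d=\mathcal O(\mu(KL))$, which is $\mathcal O(\mu(NL))$. This completes the proof of Theorem~\ref{thm:main}.\hfill$\square$

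\section{Conclusion}\label{sec:conclusion}
We have reproved the GLCC tradeoff of \cite{GLCC} for all of its parameters and over every field of size at least $M+LN$. Once the encoder is described as a uniformly random interpolant, privacy and correctness need one degree count and two applications of polynomial interpolation. The overheads follow by counting symbols and applying standard polynomial arithmetic.

\end{document}
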